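# A Sharp Debiased Machine Learning Theorem: Bias Is the Only Obstacle to Gaussian Approximation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Debiased machine learning turns black box predictions into confidence intervals by way of a Gaussian approximation. We determine how accurate that approximation can be. We change the averaging step of the algorithm, keeping its asymptotic variance, so that the Berry Esseen error disappears. For bounded scores, the $t$ statistic becomes standard Gaussian in total variation, up to the standardized product of learning rates and a term smaller than any power of $n$. No confidence bound of precision $n^{-1/2}$ can improve on the product term. More generally, in any statistical model, the best Gaussian approximation and the best standardized bias agree up to logarithms. For treatment effects with nuisance smoothness $(s_\gamma,s_\alpha)$ in dimension $d$ and ill posedness of order $b$, the minimax coverage error is $n^{-(s_\gamma+s_\alpha-d/2)/(d+2b)}$ up to logarithms. Under severe ill posedness, no procedure does better than a power of $1/\log n$, and we find the power.

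## 1 Introduction

This paper aims to tell an analyst how accurate inference on a functional of a machine learning algorithm can be at a given sample size. The functional might be a treatment effect adjusted for confounding by a neural network, or a treatment effect identified from proxies of an unmeasured confounder. In either case the analyst reports an estimate and a standard error, and treats the $t$ statistic as Gaussian.

Chernozhukov, Newey, and Singh [1] bound the error of this approximation for arbitrary learners. For a global functional, after optimizing its free parameter, their bound has order
$$
n^{-1/2}+\{\mathcal R(\hat\gamma)^q+\mathcal R(\hat\alpha)\}^{1/3}+n^{1/2}\mathcal B. \tag{1}
$$
Here $\mathcal R$ is the mean square error of a nuisance estimate, $q$ is a continuity exponent, and $\mathcal B$ is a product of learning rates that is doubly robust to ill posedness. The first term is usually accepted as the price of the central limit theorem. The second can be logarithmic. Their analysis leaves open which terms are real limits on inference.

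Our conceptual contribution is that only bias is a real limit. We construct a randomized average whose law is Gaussian up to an exponentially small error, for any bounded distribution, with arbitrarily little extra variance. It converts any nearly unbiased, concentrated estimator into a nearly Gaussian one.

Our statistical contribution is a minimax theory of coverage error. For global or local functionals, we remove the first two terms of (1) and prove that the third cannot be reduced. When the nuisances are smooth, we find the optimal coverage error for regression, mild ill posedness, and severe ill posedness, with unknown design and unknown operator. The lower bounds apply to all procedures, including the bootstrap. The upper bounds are attained by ordinary Wald intervals.

## 2 Related work

Debiased machine learning [2] combines a doubly robust score with sample splitting. Finite sample Gaussian approximations for debiased estimators appear in [1, 3, 4], and sharp bounds for symmetric statistics appear in [5]. Edgeworth and bootstrap corrections remove finitely many error terms under regularity conditions on the distribution [6, 7]. These works analyze given statistics, whereas we optimize over statistics.

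The closest optimality results are by Hall and Jing [8], for a mean under three or four moments, and by Calonico, Cattaneo, and Farrell [9], within a class of local polynomial intervals. Kuchibhotla, Balakrishnan, and Wasserman [10] relate honest inference to median bias. Theorem 5.4 is a quantitative counterpart for Gaussian approximation.

Lower bounds for estimating doubly robust functionals are known under smoothness [11] and for black box learners [12, 13, 14]. We borrow their random sign mixtures. Estimation risk stops improving once bias falls below $n^{-1/2}$, which is the regime we study, so a further argument is needed. Our estimator for smooth nuisances builds on separate training samples [15] and higher order corrections [16]. For inverse problems, [17] gives asymptotic inference under source conditions, and [18] studies when locally uniform inference fails.

The randomized average draws on McLeish's product [19] and the Poisson estimator of an exponential [20]. Its purpose resembles that of a Bernoulli factory [21]. Lou, Bresler, and Pananjady [22] use nearly positive signed kernels to pass between known parametric families. Our kernel applies to an unknown distribution and loses asymptotically no information, which appears to be new.

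## 3 Framework and examples

We observe $n$ independent copies of $(Y,W)$. The target is $\theta_0=E\{m(W,\gamma_0)\}$, where $m$ is linear in $\gamma$. For subvectors $W_1,W_2$ of $W$, the nuisances satisfy
$$
E\{Y-\gamma_0(W_1)\mid W_2\}=0,\qquad E\{m(W,\gamma)\}=E\{\alpha_0(W_2)\gamma(W_1)\}\quad(\gamma\in\Gamma),
$$
where $\Gamma$ is a linear space containing $\gamma_0$ and its estimate. The outcome, the nuisances, and their estimates are square integrable. Regression is the case $W_1=W_2$. Define the score and its variance by
$$
\psi(\gamma,\alpha)=m(W,\gamma)+\alpha(W_2)\{Y-\gamma(W_1)\},\qquad \sigma^2=\mathrm{var}\{\psi(\gamma_0,\alpha_0)\}.
$$
A local functional $\theta_0^{\lim}$ is a limit of such targets $\theta_0^h$, with kernel weights of bandwidth $h$. In that case $\sigma^2$ and the supremum of the score typically have order $h^{-1}$.

**Definition 3.1 (Learning rates).** Hold the training data fixed and let $u=\hat\gamma-\gamma_0$, $v=\hat\alpha-\alpha_0$. Set
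$$
\mathcal R(\hat\gamma)=E(u^2),\quad \mathcal P(\hat\gamma)=E\{E(u\mid W_2)^2\},\quad \mathcal R(\hat\alpha)=E(v^2),\quad \mathcal P(\hat\alpha)=E\{E(v\mid W_1)^2\}.
$$

As in [1], iterated expectations and the Cauchy Schwarz inequality give
$$
|E\{\psi(\hat\gamma,\hat\alpha)\}-\theta_0|=|E(uv)|\le \mathcal B=\{\mathcal P(\hat\gamma)\mathcal R(\hat\alpha)\}^{1/2}\wedge\{\mathcal R(\hat\gamma)\mathcal P(\hat\alpha)\}^{1/2}. \tag{2}
$$

**Example 3.1 (Mean).** With no covariates and $\alpha_0=1$, the score is $Y$ and $\theta_0=E(Y)$.

**Example 3.2 (Treatment effect with or without proxies).** Let $D$ be a binary treatment, $|Y|\le1$, and $X,Z\in[0,1]^d$. Suppose
$$
E[D\{Y-\gamma_0(X)\}\mid Z]=0,\qquad E\{D\alpha_0(Z)\mid X\}=1,\qquad \theta_0=E\{\gamma_0(X)\}.
$$
If $Z=X$, then $\theta_0$ is the mean treated outcome under selection on observables and $1/\alpha_0$ is the propensity score. If $X$ and $Z$ are proxies of a hidden confounder, it is the same mean identified by negative controls [23]. The framework applies with $W_1=(D,X)$, $W_2=(D,Z)$, outcome $DY$, and nuisances $D\gamma_0(X)$ and $D\alpha_0(Z)$. The score is $\gamma(X)+D\alpha(Z)\{Y-\gamma(X)\}$.

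A confidence bound that equals $\pm\infty$ at random has exact coverage, so a lower bound must require some precision.

**Definition 3.2 (Minimax coverage error).** Fix a level $1-a\in(0,1)$ and a constant $A$. A possibly randomized statistic $U$ is *informative* on a model $\mathcal M$ if $\mathrm{pr}(|U-\theta_0|\le An^{-1/2})\ge1/2$ under every law in $\mathcal M$. Set
$$
\mathcal E_n(\mathcal M)=\inf_{U\text{ informative}}\ \sup_{\mathcal M}\ |\mathrm{pr}(\theta_0\le U)-(1-a)|.
$$

Taking $a=1/2$ and $U=\hat\theta$ shows that a lower bound on $\mathcal E_n$ also bounds the Kolmogorov distance of any informative estimator from the Gaussian, however it is standardized.

For Example 3.2 we study three smoothness models. In each, $X$ and $Z$ have marginal densities at most $\bar C$, for a fixed $\bar C\ge3$.

**Definition 3.3 (Smoothness models).** In the *well posed* model, $Z=X$, and the density of $X$ times the propensity score is at least $1/\bar C$. The functions $\gamma_0,\alpha_0$ have Hölder norms at most $\bar C$, of orders $s_\gamma,s_\alpha>d/4$.

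In the *ill posed* models, $\gamma_0,\alpha_0$ have periodic Sobolev norms at most $\bar C$, of orders $s_\gamma,s_\alpha>d/2$. Let $\nu(r)=(1+r^2)^{-b/2}$ with $b>0$ in the *mild* model, and $\nu(r)=e^{-r}$ in the *severe* model. In terms of Fourier coefficients, write $\|f\|_\nu^2=\sum_{j\in\mathbb Z^d}\nu(|j|)|f_j|^2$. Let $V_K$ be the real functions with frequencies $|j|\le K$. We require
$$
|E\{Df(X)g(Z)\}|\le\bar C\|f\|_\nu\|g\|_\nu\quad(f,g\in\mathbb L_2),
$$
$$
\sup_{g\in V_K,\ \|g\|_\nu=1}E\{Df(X)g(Z)\}\ge\|f\|_\nu/\bar C\quad(f\in V_K,\ K\ge1).
$$

These are link conditions of the kind used for Galerkin methods [24]. The operator is otherwise unknown.

## 4 Algorithm

We first describe a replacement for the sample mean. Let $\phi$ be the standard Gaussian density and let $\partial$ denote differentiation.

**Algorithm 4.1 (Gaussian averaging).** The inputs are $\zeta_1,\dots,\zeta_J\in[-M,M]$, a tolerance $\eta\in(0,1/10]$, and a floor $\sigma_0\in(0,M]$.

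1. Compute the empirical mean $\tilde\mu$ and variance $\tilde\varsigma^2$ of the first $J_0=\lceil\eta J\rceil$ inputs. Set
$$
V=\frac{\tilde\varsigma^2\vee\sigma_0^2}{1-6\eta},\qquad \Lambda=(1-\eta)(J-J_0),\qquad \hat\rho=(V/\Lambda)^{1/2}.
$$
2. Draw $N$ from the Poisson law with mean $\Lambda$, capped at $J-J_0$. Set $x_j=(\zeta_{J_0+j}-\tilde\mu)/(\Lambda V)^{1/2}$ for $j\le N$.
3. Draw $\Xi$ from the density proportional to the positive part of
$$
p_x=\prod_{j=1}^N(1-x_j\partial)\,\phi .
$$
Return $\hat\mu=\tilde\mu+\hat\rho\,\Xi$ and the standard error $\hat\rho$.

The function $p_x$ is a polynomial times $\phi$, with Fourier transform $e^{-w^2/2}\prod_j(1+iwx_j)$. Each factor is linear in one observation, so the expected transform depends on the data distribution only through its mean. With a Poisson number of factors, it is exactly the transform of a shifted Gaussian. The difficulty is that $p_x$ takes negative values. We show that its negative mass is exponentially small.

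The signed density $p_x$ has mean $\sum x_j$ and variance $1-\sum x_j^2$. The latter has order $\eta$ when the floor is inactive. So $\hat\mu$ is an ordinary average plus a small perturbation, shaped to cancel the skewness, discreteness, and other non-Gaussian features of that average.

**Algorithm 4.2 (Gaussian debiased machine learning).**

1. Train $(\hat\gamma,\hat\alpha)$ on $\lceil\eta n\rceil$ observations.
2. Evaluate $\psi(\hat\gamma,\hat\alpha)$ on the remaining observations and censor the values to $[-M,M]$.
3. Apply Algorithm 4.1. Set $\hat\theta=\hat\mu$ and $\hat\sigma=n^{1/2}\hat\rho$, and form Wald intervals with Gaussian quantiles.

## 5 Accuracy of confidence interval

Write $d_{\mathrm{TV}}$ for total variation distance. In Theorems 5.1, 5.2, and 5.4, the constants $c,C>0$ are universal.

**Theorem 5.1 (Gaussian averaging).** *Let the inputs of Algorithm 4.1 be independent and identically distributed with mean $\mu$ and variance $\varsigma^2$. Set $\epsilon=C\exp(-c\eta^3J\sigma_0^2/M^2)$. With probability at least $1-\epsilon$ over the first $J_0$ inputs, the conditional law of $\hat\mu$ is within total variation distance $\epsilon$ of $\mathcal N(\mu,\hat\rho^2)$, and*
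$$
1\le J\hat\rho^2/(\varsigma^2\vee\sigma_0^2)\le1+C\eta .
$$

The inputs may be skewed or lattice valued. Combining this theorem with (2) gives the main upper bound.

**Theorem 5.2 (Gaussian approximation up to bias).** *Let $\mathcal C=E[\{|\psi(\hat\gamma,\hat\alpha)|-M\}_+]$, holding the training data fixed. For any learners, Algorithm 4.2 satisfies*
$$
d_{\mathrm{TV}}\left\{\frac{n^{1/2}}{\hat\sigma}(\hat\theta-\theta_0),\ \mathcal N(0,1)\right\}\le E\left\{1\wedge\frac{n^{1/2}(\mathcal B+\mathcal C)}{\sigma_0}\right\}+C\exp\left(-\frac{c\eta^3n\sigma_0^2}{M^2}\right).
$$
*For a local functional, the bound holds for $\theta_0^{\lim}$ after adding $|\theta_0^h-\theta_0^{\lim}|$ to $\mathcal B$.*

For bounded scores, $\mathcal C=0$ and only the last term of (1) survives. In a randomized experiment $\alpha_0$ is known, so $\mathcal B=0$ and the error is exponentially small however poor $\hat\gamma$ may be. In an inverse problem, a logarithmic mean square rate for one nuisance no longer forces a logarithmic guarantee.

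We next show that $\mathcal B$ and $\mathcal C$ are both unavoidable. In Theorems 5.3 and 5.5, $A$ is a sufficiently large constant and $n$ is large. Constants may depend on $(a,A)$ and on the fixed moment and smoothness parameters.

**Theorem 5.3 (Black box optimality).**

*(i) In Example 3.2, fix $\hat\gamma=0$ and $\hat\alpha=2$. Let $\mathcal M$ consist of the laws under which $|\gamma_0|,|\alpha_0|\le3$ and the four learning rates are at most $R_\gamma,P_\gamma,R_\alpha,P_\alpha$. Suppose $C/n\le P_\gamma\le R_\gamma\le1$ and $0<P_\alpha\le R_\alpha\le1$. If $B=(P_\gamma R_\alpha)^{1/2}\wedge(R_\gamma P_\alpha)^{1/2}$ is at most $cn^{-1/2}$, then*
$$
c\,n^{1/2}B\le\mathcal E_n(\mathcal M)\le C(n^{1/2}B+e^{-cn}).
$$

*(ii) In Example 3.1, let $\mathcal M$ consist of the laws with $E|Y|^r\le2$, where $r>2$. Then*
$$
c\,n^{1-r/2}\le\mathcal E_n(\mathcal M)\le Cn^{1-r/2}(\log n)^{(r-1)/2}.
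$$

Part (i) shows that the product identified in [1] is exactly what limits black box inference. Part (ii) shows that the Berry Esseen rate is minimax under three moments and is not minimax under more.

The role of bias is not special to these examples. Call an estimator $T$ *$(\rho,\epsilon)$ unbiased* on $\mathcal M$ if, under every law in $\mathcal M$,
$$
\mathrm{pr}(|T-\theta_0|>\rho)\le\epsilon,\qquad |E\{(T-\theta_0)1(|T-\theta_0|\le\rho)\}|\le\rho\epsilon .
$$

**Theorem 5.4 (Characterization of Gaussian approximation).** *Take any model for independent and identically distributed data, and any real functional $\theta_0$. Let $0<\epsilon\le1/e$ and $L=\log(1/\epsilon)$.*

*(i) Suppose that under each law, $T-\theta_0$ is within Kolmogorov distance $\epsilon$ of some centered Gaussian with variance at most $\rho^2$. Then $T$ is $(\rho(2L)^{1/2},4\epsilon)$ unbiased.*

*(ii) Suppose a $(\rho,\epsilon)$ unbiased estimator uses $n$ observations. Then some estimator using at most $CLn$ observations is within total variation distance $C\epsilon L^{1/2}$ of $\mathcal N(\theta_0,\rho^2/L)$ under each law.*

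Thus finding the best Gaussian approximation amounts to finding the least bias. Smoothness permits far less bias than a black box does.

**Theorem 5.5 (Minimax coverage error under smoothness).** *For the models of Definition 3.3, set*
$$
\epsilon_n=\begin{cases}
n^{-(s_\gamma+s_\alpha-d/2)/d}&\text{well posed},\\
n^{-(s_\gamma+s_\alpha-d/2)/(d+2b)}&\text{mildly ill posed},\\
(\log n)^{-\{s_\gamma+s_\alpha-(d-1)/2\}}&\text{severely ill posed}.
\end{cases}
$$
*Then $c\epsilon_n\le\mathcal E_n(\mathcal M)\le\epsilon_n\log^C(1/\epsilon_n)$. Moreover, there are estimators $(\hat\theta,\hat\sigma)$ such that, uniformly on $\mathcal M$,*
$$
d_{\mathrm{TV}}\{n^{1/2}(\hat\theta-\theta_0)/\hat\sigma,\ \mathcal N(0,1)\}\le\epsilon_n\log^C(1/\epsilon_n),\qquad\hat\sigma^2=\sigma^2+o_p(1).
$$

Consider the well posed model with $s_\gamma=s_\alpha=d/2$. The bound (1) does not vanish at the minimax learning rates, yet the optimal error is already $n^{-1/2}$ up to logarithms. With less smoothness, no bootstrap or other correction reaches $n^{-1/2}$. Under severe ill posedness, intervals of width $n^{-1/2}$ are asymptotically valid, but every informative bound has a worst case coverage error that decays only logarithmically.

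We close with the conditions an analyst would check.

**Corollary 5.1 (Confidence interval).** *Suppose that*

1. *$|\psi(\hat\gamma,\hat\alpha)|\le M$ and $n_*=n\sigma^2/M^2\to\infty$;*
2. *$\sigma\lesssim\sigma_0\le\sigma$ and $\eta=1/\log n_*$;*
3. *$E[\{\psi(\hat\gamma,\hat\alpha)-\psi(\gamma_0,\alpha_0)\}^2]=o_p(\sigma^2)$, holding the training data fixed.*

*Then $\hat\sigma/\sigma\to1$ in probability in Algorithm 4.2. Uniformly over levels and for every $r>0$, its one sided and two sided intervals have respective coverage errors*
$$
O\{n^{1/2}E(\mathcal B)/\sigma+n_*^{-r}\},\qquad O\{nE(\mathcal B^2)/\sigma^2+n_*^{-r}\}.
$$
*For local functionals, add $|\theta_0^h-\theta_0^{\lim}|$ to $\mathcal B$.*

Typically $n_*\asymp n$ for global functionals and $n_*\asymp nh$ for local ones. Condition 3 follows from the mean square continuity and consistency conditions of [1]. It is needed only for the length of the interval.

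## A Discussion

Our bounds concern a modified, randomized algorithm, and not the cross fitted estimator of [1]. Our learners see a fraction $\eta$ of the sample. With polynomial learning rates, this costs a constant factor in $\mathcal B$ for fixed $\eta$, and a logarithmic factor in Corollary 5.1. The constants are not optimized, and we make no claim about small sample performance.

The lower bounds count both undercoverage and overcoverage, and they concern one sided bounds. The two errors of a symmetric interval can partly cancel, as Corollary 5.1 shows. We do not know whether the logarithmic factors in the upper bounds are necessary.

## B Proof of main result

### B.1 A nearly positive kernel

**Lemma B.1.** *Let $0<\eta<1$. Suppose $\sum_jx_j^2\le1-\eta$ and $\max_j|x_j|\le\delta$, where $\delta^2\le\eta^3/64$. Then $\int p_x=1$, and the negative part satisfies $\int p_x^-\le\exp\{-\eta^3/(64\delta^2)\}$.*

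*Proof.*

1. *Exponential tilting.* Integration by parts gives $\int e^{zy}p_x(y)\,dy=e^{z^2/2}\prod_j(1+zx_j)$ for complex $z$. Taking $z=0$ gives $\int p_x=1$.

   Let $u_0=\eta/(4\delta)$. For real $|u|\le u_0$, define
$$
F(u)=u^2/2+\sum_j\log(1+ux_j),\qquad \tilde x_j=x_j/(1+ux_j).
$$
Since $1+ux_j\ge1-\eta/4$, we have $|\tilde x_j|\le4\delta/3$ and
$$
v:=F''(u)=1-\sum_j\tilde x_j^2\ge1-\frac{1-\eta}{(1-\eta/4)^2}\ge\frac\eta2 .
$$
Fourier inversion along $z=u+iw$ yields
$$
p_x(y)=\frac{e^{F(u)-uy}}{2\pi}\int\exp\left[iw\{F'(u)-y\}-vw^2/2+r(w)\right]dw, \tag{3}
$$
where $r(w)=\sum_j g(w\tilde x_j)$ and $g(t)=\log(1+it)-it-t^2/2$. Now $\mathrm{Re}\,g(t)=\{\log(1+t^2)-t^2\}/2\le0$ and $|g'(t)|=t^2/|1+it|\le t^2$. Therefore
$$
|e^{r(w)}|\le1,\qquad|e^{r(w)}-1|\le|r(w)|\le4\delta|w|^3/9 .
$$

2. *Positivity in the center.* At $y=F'(u)$, the integral in (3) is real. The third absolute Gaussian moment is less than $2$, so the integral is at least
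$$
(2\pi/v)^{1/2}\{1-(8/9)\delta v^{-3/2}\}.
$$
This is positive because $\delta v^{-3/2}\le2^{3/2}/8$. Hence $p_x>0$ on $[F'(-u_0),F'(u_0)]$.

3. *Tails.* Taking $u=u_0$ in (3) gives $|p_x(y)|\le(\pi\eta)^{-1/2}e^{F(u_0)-u_0y}$. Also
$$
u_0F'(u_0)-F(u_0)=\int_0^{u_0}uF''(u)\,du\ge\eta u_0^2/4=\eta^3/(64\delta^2).
$$
Since $u_0\eta^{1/2}\ge2$, the integral of $|p_x|$ over $y\ge F'(u_0)$ is at most $\frac12\exp\{-\eta^3/(64\delta^2)\}$. The choice $u=-u_0$ bounds the left tail in the same way. ∎

### B.2 Averaging the kernel

**Proposition B.1.** *Let $0<\eta<1/3$. Let $\xi_1,\xi_2,\dots$ be independent and identically distributed with $|\xi_j|\le M$ and $E(\xi_j^2)\le(1-3\eta)V$. Let $N$ be an independent Poisson variable with mean $\Lambda$, and $x_j=\xi_j/(\Lambda V)^{1/2}$. Draw $\Xi$ from the density proportional to $p_x^+$, where $x=(x_1,\dots,x_N)$. Then*
$$
d_{\mathrm{TV}}\left[(V/\Lambda)^{1/2}\Xi,\ \mathcal N\{E(\xi_1),V/\Lambda\}\right]\le3e^{-H},\qquad H=\frac{\eta^3\Lambda V}{64M^2}.
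$$

*Proof.* Let $\delta=M/(\Lambda V)^{1/2}$ and $\vartheta=\Lambda E(x_1)$. We compare $\Xi$ with $\mathcal N(\vartheta,1)$. The claim is trivial if $H<1$, so assume $\delta^2\le\eta^3/64$.

1. *Stopping.* Write $N=N_1$ for a Poisson process $(N_t)$ of rate $\Lambda$. Let $\tau$ be the first time that $\sum_{j\le N_t}x_j^2>1-2\eta$, and let $t^*=\tau\wedge1$. Since $\delta^2\le\eta$, the vector $x^*=(x_j:j\le N_{t^*})$ satisfies the conditions of Lemma B.1.

   To bound $\mathrm{pr}(\tau\le1)$, take $z=\eta/(2\delta^2)$ and use $e^y-1\le y(1+y)$ on $[0,1]$:
$$
E\exp\Big(z\sum_{j\le N}x_j^2\Big)=\exp\{\Lambda E(e^{zx_1^2}-1)\}\le\exp\{z(1+\eta/2)(1-3\eta)\}.
$$
Markov's inequality gives $\mathrm{pr}(\tau\le1)\le e^{-z\eta/2}\le e^{-H}$.

2. *An exact identity.* For real $w$, the process
$$
e^{-iw\vartheta t}\prod_{j\le N_t}(1+iwx_j)
$$
has independent multiplicative increments of mean one. It is therefore a martingale, and it is bounded up to time $t^*$. Optional stopping gives
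$$
E\Big\{e^{iw\vartheta(1-t^*)}e^{-w^2/2}\prod_{j\le N_{t^*}}(1+iwx_j)\Big\}=e^{iw\vartheta-w^2/2}.
$$
The quantity in braces is the Fourier transform of $p^*(y)=p_{x^*}\{y-\vartheta(1-t^*)\}$, and $\int|p^*|\le3$ by Lemma B.1. By Fubini's theorem and uniqueness of Fourier transforms, $E\{p^*(y)\}=\phi(y-\vartheta)$ almost everywhere.

3. *Comparison.* Let $\bar p$ be the normalized positive part of $p^*$. Then $\int|\bar p-p^*|=2\int(p^*)^-\le2e^{-H}$. So the density $E(\bar p)$ is within total variation distance $e^{-H}$ of $\mathcal N(\vartheta,1)$. On $\{\tau>1\}$, $\bar p$ is the density from which $\Xi$ is drawn. Adding $\mathrm{pr}(\tau\le1)$ finishes the proof. ∎

### B.3 Main argument

*Proof of Theorem 5.1.* We may assume $\eta J\ge1$, since otherwise $\epsilon\ge1$ for suitable constants. Then $\Lambda\ge(1-\eta)(1-2\eta)J$.

Write $w^2=\varsigma^2\vee\sigma_0^2$. The variables $(\zeta_j-\mu)^2$ are at most $4M^2$ and have variance at most $4M^2w^2$. By the Bernstein and Hoeffding inequalities, outside an event of probability $4\exp(-c\eta^3J\sigma_0^2/M^2)$,
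$$
\Big|J_0^{-1}\sum_{j\le J_0}(\zeta_j-\mu)^2-\varsigma^2\Big|\le\eta w^2,\qquad(\tilde\mu-\mu)^2\le\eta w^2 .
$$
It follows that $(1-2\eta)w^2\le\tilde\varsigma^2\vee\sigma_0^2\le(1+\eta)w^2$. This proves the bounds on $J\hat\rho^2$.

Condition on these first $J_0$ inputs. The variables $\xi_j=\zeta_{J_0+j}-\tilde\mu$ are bounded by $2M$, and
$$
E(\xi_j^2)\le(1+\eta)w^2\le(1-3\eta)V,
$$
because $(1+\eta)(1-6\eta)\le(1-3\eta)(1-2\eta)$. Proposition B.1 applies with $V\ge\sigma_0^2$. By the Poisson Chernoff bound, the cap on $N$ binds with probability at most $\exp\{-\eta^2(J-J_0)/2\}$. ∎

*Proof of Theorem 5.2.* Condition on the training data. By (2), the censored score has mean within $\mathcal B+\mathcal C$ of $\theta_0$. Also $\hat\rho\ge\sigma_0n^{-1/2}$. On the event of Theorem 5.1, the $t$ statistic is therefore conditionally within $\epsilon$ of $\mathcal N(z,1)$, where $|z|\le n^{1/2}(\mathcal B+\mathcal C)/\sigma_0$. Use $d_{\mathrm{TV}}\{\mathcal N(z,1),\mathcal N(0,1)\}\le1\wedge|z|$ and take expectations. The local case follows from the triangle inequality. ∎

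*Proof of Corollary 5.1.* Here $\mathcal C=0$ and $\epsilon\le C\exp(-cn_*/\log^3n_*)$. The one sided claim is Theorem 5.2. The $\mathcal N(z,1)$ probability of a symmetric interval is an even function of $z$ with second derivative bounded by one, which gives the two sided claim. Condition 3 implies $\varsigma/\sigma\to1$ in probability, so Theorem 5.1 gives $\hat\sigma/\sigma\to1$. ∎

*Proof of Theorem 5.4.* For (i), let $r=\rho(2L)^{1/2}$. The Gaussian puts mass at most $\epsilon$ outside $[-r,r]$, so $\mathrm{pr}(|T-\theta_0|>r)\le3\epsilon$. The function $y1(|y|\le r)$ has Gaussian mean zero and total variation $4r$. Its mean at $T-\theta_0$ is therefore at most $4r\epsilon$ in absolute value.

For (ii), let $\Lambda=1024L$ and compute independent copies $T_0,\dots,T_{\lceil2\Lambda\rceil}$. Condition on a value of $T_0$ with $|T_0-\theta_0|\le\rho$, an event of probability at least $1-\epsilon$. Let $\xi_j$ be $T_j-T_0$ censored to $[-2\rho,2\rho]$. There is no censoring when $|T_j-\theta_0|\le\rho$, so $|T_0+E(\xi_j)-\theta_0|\le4\rho\epsilon$.

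Apply Proposition B.1 with $\eta=1/4$, $M=2\rho$, and $V=16\rho^2$, so that $H=L$. The copies run out with probability at most $\epsilon$. Hence $T_0+(V/\Lambda)^{1/2}\Xi$ is within $C\epsilon L^{1/2}$ of $\mathcal N\{\theta_0,\rho^2/(64L)\}$. Add independent Gaussian noise to reach variance $\rho^2/L$. ∎

## C Proofs of lower bounds

### C.1 Separation below the sampling error

**Lemma C.1.** *Let $0<\Delta\le n^{-1/2}$ and $n\ge16(A+2)^2$. Suppose $\mathcal M$ contains laws $P^\pm_{\omega,\mu}$, indexed by $\omega$ in a finite set and by $|\mu|\le(A+2)n^{-1/2}$, such that*

1. *$\theta_0=\mu\pm\Delta$ under $P^\pm_{\omega,\mu}$;*
2. *$dP^+_{\omega,\mu}/dP^+_{\omega,0}=1+\mu S_\omega$ with $|S_\omega|\le2$;*
3. *the averages $\bar P^\pm_\mu$ of the $n$ fold products over $\omega$ satisfy $d_{\mathrm{TV}}(\bar P_\mu^+,\bar P^-_\mu)\le t$.*

*Then $2\mathcal E_n(\mathcal M)+t\ge cn^{1/2}\Delta$, where $c$ depends only on $A$.*

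*Proof.* Let $U$ be informative with coverage error $\epsilon$. Then $\bar P_\mu^+(U\ge\mu+\Delta)\ge1-a-\epsilon$ and $\bar P^-_\mu(U\ge\mu-\Delta)\le1-a+\epsilon$. With $I_\mu=[\mu-\Delta,\mu+\Delta)$, it follows that
$$
\bar P^+_\mu(U\in I_\mu)\le2\epsilon+t. \tag{4}
$$
Let $\mu$ range over the multiples of $2\Delta$ with $|\mu|\le(A+2)n^{-1/2}$. There are at most $(A+3)/(n^{1/2}\Delta)$ of them. Under $P^+_{\omega,0}$, their intervals together contain $U$ with probability at least $1/2$.

Under the same law $S_\omega$ has mean zero, so $|\sum_iS_{\omega,i}|\le4n^{1/2}$ with probability at least $3/4$. On that event, $\log(1+y)\ge y-y^2$ for $|y|\le1/2$ gives, for all these $\mu$ at once,
$$
\prod_i(1+\mu S_{\omega,i})\ge c'=\exp\{-4(A+2)-4(A+2)^2\}.
$$
Changing measure and averaging over $\omega$ gives $c'/4\le\sum_\mu\bar P^+_\mu(U\in I_\mu)$. Now apply (4). ∎

### C.2 A family of treatment effect models

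Let $Q$ be a symmetric law of $(X,Z)$ with uniform marginals. Let $e_1,\dots,e_k$ be orthonormal mean zero eigenfunctions of its conditional expectation operator, with eigenvalues $\lambda_j\in[\lambda,C_0\lambda]$ and $\lambda>0$. For $\omega\in\{-1,1\}^k$, set
$$
f_\omega=k^{-1/2}\sum_j\omega_je_j,\qquad\tilde f_\omega=k^{-1/2}\sum_j\omega_j(\lambda/\lambda_j)e_j .
$$
Under $P_0$, let $D\in\{0,1\}$ and $Y\in\{-1,1\}$ be uniform, let $(X,Z)\sim Q$, and let the three be independent. Suppose $\lambda(\delta_1\vee\delta_2)\|f_\omega\|_\infty\le1/4$. Define $P^\pm_{\omega,\mu}$ by its density with respect to $P_0$:
$$
1+DY\{\mu+\lambda\delta_1f_\omega(Z)\}\pm(1-D)\lambda\delta_2f_\omega(X).
$$
Given $D=1$, the law of $(X,Z)$ is still $Q$. The density of $X$ is $1\pm\lambda\delta_2f_\omega/2$. The operator maps $\tilde f_\omega$ to $\lambda f_\omega$, so Example 3.2 holds with
$$
\gamma_0=\mu+\delta_1\tilde f_\omega,\quad\alpha_0=2\pm\delta_2\tilde f_\omega,\quad\theta_0=\mu\pm\Delta,\quad\Delta=\frac{\lambda\delta_1\delta_2}{2k}\sum_j\frac\lambda{\lambda_j}\asymp\lambda\delta_1\delta_2 .
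$$

**Lemma C.2.** *There are $c,c_1\in(0,1)$, depending only on $(A,C_0)$, with the following property. If $\mathcal M$ contains these laws for $|\mu|\le(A+2)n^{-1/2}\le1/4$, and*
$$
n\lambda^2\le c_1k,\qquad n\lambda^2(\delta_1^2+\delta_2^2)\le k^{1/2},\qquad n^{1/2}\lambda\delta_1\delta_2\le1,
$$
*then $\mathcal E_n(\mathcal M)\ge cn^{1/2}\lambda\delta_1\delta_2$.*

*Proof.* Condition 2 of Lemma C.1 holds with $S_\omega=DY/\{1+Y\lambda\delta_1f_\omega(Z)\}$. It remains to bound $t$.

Set $u_i=\lambda^2\delta_i^2/2$, $w=1+\mu^2/2$, and $\varrho=k^{-1}\sum_j\omega_j\omega_j'$ for independent uniform $\omega,\omega'$. In $\mathbb L_2(P_0)$, two of the densities have inner product $w+(u_1+u_2)\varrho$ if their superscripts agree, and $w+(u_1-u_2)\varrho$ otherwise. The squared $\mathbb L_2(P_0^n)$ distance between the mixture densities is therefore
$$
2E\left[\{w+(u_1+u_2)\varrho\}^n-\{w+(u_1-u_2)\varrho\}^n\right].
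$$
Expand in powers of $\varrho$. The odd moments vanish. The even moments have nonnegative coefficients and are at most those of $\mathcal N(0,1/k)$. Using $\binom nr\le n^r/r!$, the display is at most
$$
2w^n\left[\exp\Big\{\frac{n^2(u_1+u_2)^2}{2k}\Big\}-\exp\Big\{\frac{n^2(u_1-u_2)^2}{2k}\Big\}\right]\le\frac{Cn^2u_1u_2}k .
$$
Thus $t\le C(n\lambda^2/k)^{1/2}n^{1/2}\Delta\le Cc_1^{1/2}n^{1/2}\Delta$. Take $c_1$ small and apply Lemma C.1. ∎

### C.3 Applications

*Proof of Theorem 5.3.* For the lower bound in (i), let $\lambda^2=(P_\gamma/R_\gamma)\wedge(P_\alpha/R_\alpha)$. Under $Q$, let $Z=X$ with probability $\lambda$, and let $Z$ be independent of $X$ otherwise. Every mean zero function has eigenvalue $\lambda$. Take Haar functions on $k$ equal disjoint slabs, so that $|f_\omega|=1$.

Set $\delta_1=R_\gamma^{1/2}/4$ and $\delta_2=R_\alpha^{1/2}/4$. The four learning rates are
$$
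(\mu^2+\delta_1^2)/2,\qquad(\mu^2+\lambda^2\delta_1^2)/2,\qquad\delta_2^2/2,\qquad\lambda^2\delta_2^2/2 .
$$
They meet their bounds because $\mu^2\le P_\gamma$. Since $\lambda\delta_1\delta_2=B/16$, Lemma C.2 with $k$ large proves the claim.

For the lower bound in (ii), let $y=C'n^{1/2}$ and $\pi=y^{-r}$. Let $P^\pm_\mu$ put mass $\pi$ at $\pm y$, mass $(1-\pi+\mu)/2$ at $1$, and mass $(1-\pi-\mu)/2$ at $-1$. Lemma C.1 applies with $\Delta=\pi y$ and $t\le n\pi=n^{1/2}\Delta/C'$. For large $C'$, it gives $\mathcal E_n\ge cn^{1-r/2}$.

For the upper bounds, apply Algorithm 4.1 to the censored scores with $\eta=1/10$ and $\sigma_0=1$, and argue as for Theorem 5.2. In (i), take $M=2$. In (ii), take $M=c'(n/\log n)^{1/2}$ with $c'$ small, and use $\mathcal C\le2M^{1-r}$. In both cases $\hat\sigma$ is bounded with probability tending to one, so the Wald bound is informative for large $A$. ∎

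*Proof of the lower bound in Theorem 5.5.* For an integer $K$, make the following choices.

1. *Well posed.* Take $Z=X$ and $\lambda=1$. Let the $e_j$ be rescaled copies of a smooth mean zero bump, supported in $k=K^d$ disjoint cubes. Then $\|f_\omega\|_\infty\le C$, and its Hölder norm of order $s$ is at most $CK^s$.

2. *Ill posed.* Both choices of $\nu(|\cdot|)$ are characteristic functions of symmetric laws, a Gaussian scale mixture and a Cauchy law. Let $Z$ be $X$ plus such noise divided by $2\pi$, modulo one. Then $E\{Df(X)g(Z)\}$ is half the inner product associated with $\|\cdot\|_\nu$, so the link conditions hold.

   Use the normalized cosines with $K<|j|\le2K$ in the mild case, and with $K<|j|\le K+2d^{1/2}$ in the severe case. Then $k\asymp K^d$ and $k\asymp K^{d-1}$ respectively, and all eigenvalues have order $\nu(K)$. Also $\|f_\omega\|_\infty\le(2k)^{1/2}$, and the Sobolev norm of order $s$ of $\tilde f_\omega$ is at most $CK^s$.

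Set $\delta_1=cK^{-s_\gamma}$ and $\delta_2=cK^{-s_\alpha}$ with $c$ small, so that the laws lie in $\mathcal M$. Let $K$ be the least integer with $n\lambda^2\le c_1k$. Then $n\lambda^2\asymp k$. The order of $K$ in the three models is $n^{1/d}$, $n^{1/(d+2b)}$, and $\log n$. The assumed lower bounds on $s_\gamma,s_\alpha$ give the supremum condition and the other conditions of Lemma C.2. Finally,
$$
n^{1/2}\lambda\delta_1\delta_2\asymp k^{1/2}K^{-s_\gamma-s_\alpha}\asymp\epsilon_n. \qquad∎
$$

## D Proof of the upper bound under smoothness

We build independent, nearly unbiased estimators and pass them to Algorithm 4.1. All bounds are uniform on $\mathcal M$. For a random variable or vector, write $\|\xi\|_L=(E|\xi|^L)^{1/L}$.

We use three standard facts about the average of $N$ independent and identically distributed centered terms, each of norm at most $B$. Let $L\ge2$.

- For scalars with variance at most $v$, the average has $\|\cdot\|_L$ norm at most $C\{(vL/N)^{1/2}+BL/N\}$, by Bernstein's inequality.
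- For Euclidean vectors, it has $\|\cdot\|_L$ norm at most $CB(L/N)^{1/2}$ [25].
- For $k\times k$ matrices $S$ with $\|E(SS^\top)\|\vee\|E(S^\top S)\|\le v$, its operator norm exceeds $C\{(vL/N)^{1/2}+BL/N\}$ with probability at most $2ke^{-2L}$ [26].

### D.1 Sieve approximation

In the well posed model, let $\chi$ be an orthonormal basis of the piecewise polynomials of degree at most $\lceil s_\gamma\vee s_\alpha\rceil$ on $K^d$ equal cubes. Write $k$ for its length, and set $\tau=1$ and $\kappa=k$.

In the ill posed models, let $\chi$ be the trigonometric basis of $V_K$, normalized in $\|\cdot\|_\nu$, again of length $k$. Set $\tau=1/\nu(K)$ and $\kappa=\sum_{|j|\le K}1/\nu(|j|)$. Then $\kappa/\tau\asymp K^d$ in the mild model and $\kappa/\tau\asymp K^{d-1}$ in the severe model.

In all cases $k\asymp K^d$, $\kappa\le k\tau$, and for every vector $w$,
$$
\sup_x|\chi(x)|^2\le C\kappa,\qquad E[\{w^\top\chi(X)\}^2]+E[\{w^\top\chi(Z)\}^2]\le C\tau|w|^2. \tag{5}
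$$
There is also a grid of at most $Ck$ points on which every $w^\top\chi$ attains a fixed fraction of its supremum norm. This follows from equivalence of norms on each cube, or from Bernstein's derivative inequality for trigonometric polynomials.

Define
$$
G=E\{D\chi(Z)\chi(X)^\top\},\qquad g_*=G^{-1}E\{D\chi(Z)Y\},\qquad a_*=G^{-\top}E\{\chi(X)\},
$$
and let $\gamma_K=g_*^\top\chi$, $\alpha_K=a_*^\top\chi$, and $\theta_K=E\{\gamma_K(X)\}$. Definition 3.3 gives $\|G\|+\|G^{-1}\|\le C$.

**Lemma D.1.** *As $K\to\infty$, $\gamma_K\to\gamma_0$ and $\alpha_K\to\alpha_0$ uniformly, and $|\theta_K-\theta_0|\le CK^{-s_\gamma-s_\alpha}/\tau$.*

*Proof.* For every $f$ in the sieve,
$$
E\{Df(Z)(\gamma_K-\gamma_0)(X)\}=E\{Df(X)(\alpha_K-\alpha_0)(Z)\}=0 .
$$
Consequently,
$$
\theta_0-\theta_K=E\{D(\alpha_0-\alpha_K)(Z)(\gamma_0-\gamma_K)(X)\}. \tag{6}
$$
In the well posed model, $\gamma_K$ is a least squares projection on each cube with weight bounded above and below. Hence $\|\gamma_K-\gamma_0\|_\infty\le CK^{-s_\gamma}$.

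In the ill posed models, let $\Pi$ be Fourier projection onto $V_K$. The orthogonality above and the link conditions give
$$
\|\gamma_K-\Pi\gamma_0\|_\nu\le C\|\gamma_0-\Pi\gamma_0\|_\nu\le C\tau^{-1/2}K^{-s_\gamma}.
$$
By (5) and the Cauchy Schwarz inequality, both differences have supremum norm at most $CK^{d/2-s_\gamma}$. The same arguments apply to $\alpha_K$. Substitute into (6). ∎

### D.2 The estimator

Let $L=\lceil C_1\log(1/\epsilon_n)\rceil$, and let $K$ be the largest integer with $\kappa\tau\le n/L^{16}$. Then $\kappa\tau\asymp n/L^{16}$. For large $C_1$ we have $k\le2^L$ and $e^{-L}\le\epsilon_n$. Lemma D.1 gives
$$
n^{1/2}|\theta_K-\theta_0|\le CL^8(\kappa/\tau)^{1/2}K^{-s_\gamma-s_\alpha}\le L^C\epsilon_n. \tag{7}
$$

Use $n_0=\lfloor n/L\rfloor$ pilot observations to compute empirical versions $\hat G,g_0,a_0$ of $G,g_*,a_*$. Put $H=\hat G^{-1}$, interpreting the inverse of a singular matrix as zero.

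Divide the other observations into $J+1$ equal blocks, where $J=L^8$. In each block, reserve $2L$ batches of size $n_s=\lfloor n/L^{10}\rfloor$ for training. Use the remaining $n_e\sim n/J$ observations for evaluation. Write $E_l$ and $E_l'$ $(l=1,\dots,L)$ for the batch averages, and iterate
$$
g_l=g_{l-1}+HE_l[D\chi(Z)\{Y-g_{l-1}^\top\chi(X)\}],\qquad
a_l=a_{l-1}+H^\top E'_l[\chi(X)\{1-Da_{l-1}^\top\chi(Z)\}].
$$
Let $T$ be the evaluation average of the score at $(g_L^\top\chi,a_L^\top\chi)$. The blocks yield $T_0,\dots,T_J$, which are independent and identically distributed given the pilot.

Apply Algorithm 4.1 to $n_e^{1/2}(T_j-T_0)$ $(j=1,\dots,J)$, censored at $M=C_2L^{1/2}$, with $\eta=\sigma_0=1/L$. Return
$$
\hat\theta=T_0+n_e^{-1/2}\hat\mu,\qquad\hat\sigma=(n/n_e)^{1/2}\hat\rho .
$$

### D.3 Analysis

*Proof of the upper bound in Theorem 5.5.* Let $r=(\kappa\tau L/n_s)^{1/2}\asymp L^{-5/2}$. Write $e_l=g_l-g_*$ and $e'_l=a_l-a_*$.

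1. *Pilot.* The vectors $D\chi(Z)\{Y-\gamma_K(X)\}$ and $\chi(X)\{1-D\alpha_K(Z)\}$ are centered and have norm at most $C\kappa^{1/2}$. By (5) and the matrix and vector inequalities, with probability $1-Ce^{-L}$,
$$
\|\hat G-G\|\le Cr,\qquad|e_0|+|e_0'|\le C(\kappa L/n_0)^{1/2}.
$$
Condition on such a pilot. Then $\|H\|\le C$, and $Q=I-HG$ and $Q'=I-H^\top G^\top$ have norms at most $1/4$. Also $\kappa^{1/2}(|e_0|+|e_0'|)\le Ck^{1/2}$.

2. *Iterates.* Let $z_l$ be the batch average in the update of $g_l$, minus its conditional mean. Then
$$
e_l=Q^le_0+\sum_{j\le l}Q^{l-j}Hz_j. \tag{8}
$$
Set $S_l=\|e_l^\top\chi\|_\infty$. Conditional on earlier batches, (5) and $\kappa L\le n_s$ give, for fixed $w$,
$$
\|w^\top z_j\|_L\le C|w|(1+S_{j-1})(\tau L/n_s)^{1/2},\qquad\|z_j\|_L\le C(1+S_{j-1})(\kappa L/n_s)^{1/2}. \tag{9}
$$
Apply the first bound with $w^\top=\chi(x)^\top Q^{l-j}H$ at each grid point $x$. Taking the maximum costs a factor $(Ck)^{1/L}\le C$, so
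$$
\|S_l\|_L\le C4^{-l}k^{1/2}+Cr\sum_{j\le l}4^{j-l}(1+\|S_{j-1}\|_L).
$$
Since $r\to0$, induction gives $\|S_l\|_L\le C'(2^{-l}k^{1/2}+r)$. Using $k\le2^L$, we obtain
$$
\|S_L\|_L\le Cr,\qquad\sum_{j\le L}4^{j-L}(1+\|S_{j-1}\|_L)\le C,\qquad\|e_L\|_L\le C(\kappa L/n_s)^{1/2}. \tag{10}
$$
The same statements hold for the sequence $(e'_l)$, which is independent of $(e_l)$.

3. *Bias.* Given the training batches, $T$ has mean $\theta_K-\beta$, where $\beta=e_L'^\top Ge_L$. By independence, (8), and $\kappa\le(kn)^{1/2}$,
$$
|E(\beta)|=|(Q'^Le_0')^\top GQ^Le_0|\le C16^{-L}\kappa L/n_0\le Ce^{-L}n^{-1/2}. \tag{11}
$$
Next condition on $e_L$, expand $e'_L$ as in (8), and apply the first bound in (9). With (10), this gives
$$
\|\beta\|_L\le C\|e_L\|_L\{4^{-L}|e_0'|+(\tau L/n_s)^{1/2}\}\le Cr(L/n_s)^{1/2}\le Cn_e^{-1/2}/L .
$$

4. *Concentration.* Let $\xi_j=n_e^{1/2}(T_j-\theta_K)$. It is the sum of three terms.

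   The first is the normalized, centered evaluation average of the score at $(\gamma_K,\alpha_K)$. That score is bounded and has variance $\sigma^2+o(1)$ by Lemma D.1. The second is the corresponding average of the difference between the estimated score and that score. The supremum of the difference has $\|\cdot\|_L$ norm at most $Cr$, by (10) and independence, so this term has norm at most $CrL^{1/2}$. The third is $-n_e^{1/2}\beta$. Therefore
$$
\|\xi_j\|_L\le CL^{1/2},\qquad\mathrm{var}(\xi_j)=\sigma^2+o(1).
$$
For large $C_2$, Markov's inequality gives $\mathrm{pr}(|\xi_j|>M/2)\le e^{-4L}$.

5. *Gaussian averaging.* Condition further on a value of $T_0$ with $|\xi_0|\le M/2$. Censoring changes $\xi_j-\xi_0$ by at most $|\xi_j|1(|\xi_j|>M/2)$, whose $\|\cdot\|_2$ norm is at most $CL^{1/2}e^{-L}$. The inputs to Algorithm 4.1 thus have variance $\sigma^2+o(1)$. By (7) and (11), their mean $\mu$ satisfies
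$$
\frac{J^{1/2}}{\sigma_0}\,|\mu-n_e^{1/2}(\theta_0-T_0)|\le L^C\epsilon_n .
$$
The exponent in Theorem 5.1 has order $\eta^3J\sigma_0^2/M^2\asymp L^2$. Since $\hat\rho\ge\sigma_0J^{-1/2}$, that theorem gives
$$
d_{\mathrm{TV}}\{n^{1/2}(\hat\theta-\theta_0)/\hat\sigma,\ \mathcal N(0,1)\}\le L^C\epsilon_n+Ce^{-L}.
$$
It also gives $\hat\sigma^2=\{n/(Jn_e)\}J\hat\rho^2=\sigma^2+o_p(1)$. Finally, $\sigma$ is bounded on $\mathcal M$, so the Wald bound is informative for large $A$. ∎
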